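# On Securely Aggregating Multiple Local Steps with Differential Privacy for Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets the clients in federated learning share the noise required for differential privacy. Heikkilä (2025) states that, for sample-level privacy and any loss, this benefit survives when the clients take several local steps before communicating. The statement fails for unmodified local DP-SGD. We show that a change to the client computation, which we call multilevel clipping, makes the accounting valid for every loss and every additive noise, with a larger clipping constant. It needs no extra communication and only logarithmically more gradient evaluations. For losses with Lipschitz Hessians and bounded gradients, the update before noise is exactly the local SGD update with high probability. With Gaussian noise the guarantee is stronger than the one originally stated: for $N$ clients and one local epoch of $S$ steps, the noise per client and step is $\tilde O(1/\sqrt{NS})$, whereas the original accounting requires $\tilde\Omega(1/\sqrt N)$. Finally, for convex losses in high dimension, our increase in the clipping constant is optimal up to logarithmic factors among methods that use polynomially many gradients.

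## 1 Introduction

In federated learning (FL; McMahan et al., 2017), clients train a common model by sending updates to a server. The updates can leak training samples, so they are often protected with differential privacy (DP; Dwork et al., 2006). If secure aggregation (SecAgg) reveals only the sum of the updates, each of $N$ clients can supply a $1/N$ share of the noise variance. The result is called distributed DP (DDP), as opposed to local DP (LDP), where each client supplies all the noise it needs.

For sample-level protection, noise sharing is easy to justify when each client takes one gradient step per round. Communication is expensive, however, and clients usually take many. The main theorem of Heikkilä (2025, Theorem 4.6) states that $S$ local steps can be accounted for as a composition of $S$ mechanisms, each carrying the noise of all $N$ clients. It assumes nothing about the loss and covers the discrete noise used with SecAgg.

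As we explain in Section 3.2, the statement does not hold in this generality. The known alternative is to perturb the output of a provably stable optimizer, but then privacy depends on assumptions such as convexity. We ask whether privacy can be guaranteed for all losses by a method that still computes the local SGD update on well-behaved ones, and at what cost.

**Our Contribution**

Let $C$ be the gradient clipping constant, $\gamma$ the learning rate for summed gradients, $M$ a bound on the number of gradients in one client's local run, and $t=\gamma M$.

- We introduce multilevel clipping. For every loss and additive noise, it satisfies the composition bound stated by Heikkilä (2025), including Poisson subsampling, with $C$ replaced by a tunable $K\ge C$ (Theorem 4.8a).
- For convex losses with gradients bounded by $C$ and $\rho$-Lipschitz Hessians, and a standard step-size condition, $K=\tilde O(C(1+\rho Ct^2))$ suffices to reproduce local SGD exactly with high probability. This does not depend on $N$ or the dimension, and $K/C\to1$ as $t\to0$. We also cover smooth non-convex losses (Theorem 4.8c).
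- For Gaussian noise we prove a stronger bound than composition (Theorem 4.8b). With one local epoch per round it saves a factor $\sqrt S$ in noise, up to logarithms, over the originally stated bound (Theorem 4.9).
- We show that the factor $1+\rho Ct^2$ is necessary up to logarithms, whenever $\rho Ct^2\le\sqrt M$ and the dimension is large (Theorem 5.1).

## 2 Related Work

The closest work is Heikkilä (2025). Gaussian versions of its claim appear in Truex et al. (2019) and Noble et al. (2022). Wu et al. (2017) add noise once after noiseless SGD, and Jayaraman et al. (2018) and Kirschte et al. (2022) combine such output perturbation with secure averaging. We also add the noise at the end. Their sensitivity bounds follow from assumptions on the loss, while ours is enforced by the algorithm.

Enforcing sensitivity is the subject of black-box private evaluation. Sample-and-aggregate (Nissim et al., 2007) is efficient, but evaluates the function only on small blocks of data. Lipschitz filters and privacy wrappers (Jha & Raskhodnikova, 2013; Linder et al., 2025) target the value on the full data set, but need superpolynomially many evaluations in general. Recent work studies the trade-off between these extremes (Steinke & Steinke, 2026), monotone statistics (Brown et al., 2026) and high-dimensional functions (Afzali et al., 2026). We obtain near-linear cost by asking for accuracy only under second-order smoothness.

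Comparing a run with the average of two runs on half of the data is the antithetic construction of multilevel Monte Carlo (Giles & Szpruch, 2014), applied to stochastic gradient chains by Majka et al. (2020). Ghazi et al. (2024) use multilevel telescoping to reduce the bias of private gradient estimates. Bounding sensitivity along one path of a tree goes back to continual counting (Dwork et al., 2010). To our knowledge, clipping a full tree of antithetic differences to enforce the sensitivity of an optimizer is new.

Our Gaussian bound has the form derived by Steinke et al. (2025) for the last iterate of DP-SGD on linear losses. They propose it as a heuristic for other losses and show that it can fail, as does Annamalai (2024). For our update it holds for every loss. Our lower bound combines a hidden-subset argument, as in Linder et al. (2025), with hidden random directions, as in Woodworth & Srebro (2016).

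## 3 Background

Client $i=1,\dots,N$ holds a data set $x_i$, and $x=\cup_i x_i$. Write $\mathrm{clip}_c$ for projection onto the Euclidean ball of radius $c$ about the origin. The clipped gradient of sample $z$ is $g(z,\theta)=\mathrm{clip}_C(\nabla f(z;\theta))\in\mathbb R^d$.

In one round, a client draws $S$ minibatches. A *visit* is a pair $a=(s,z)$ such that $z$ is in minibatch $s$, and we put $g_a=g(z,\cdot)$. For a set $A$ of visits, $A(s)$ denotes those at step $s$. Noiseless local SGD from the global model $\theta$ with learning rate $h$ is
$$\theta_0=\theta,\qquad \theta_s=\theta_{s-1}-h\sum_{a\in A(s)}g_a(\theta_{s-1}).$$
Its accumulated gradient is
$$U_h(A)=\sum_{s=1}^S\sum_{a\in A(s)}g_a(\theta_{s-1})=\frac{\theta-\theta_S}{h}.\tag{1}$$
If client $i$ has visits $A_i$, federated averaging (FedAvg) moves the global model to $\theta-\frac\gamma N\sum_iU_\gamma(A_i)$.

### 3.1 Differential Privacy

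Data sets are neighbours if they differ by adding or removing one sample.

**Definition 3.1.** For $\alpha\ge0$, the hockey-stick divergence is $H_\alpha(P\|Q)=\sup_E\,[P(E)-\alpha Q(E)]$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}(\mathcal M(x)\|\mathcal M(x'))\le\delta$ for all neighbours $x,x'$. We write $(P,Q)\preceq(P',Q')$ if $H_\alpha(P\|Q)\le H_\alpha(P'\|Q')$ for all $\alpha\ge0$.

In this notation random variables stand for their laws. The divergence $H_\alpha$ is jointly convex and does not increase under post-processing. Since $H_\alpha(Q\|P)=1-\alpha+\alpha H_{1/\alpha}(P\|Q)$, the relation $\preceq$ is preserved when both pairs are reversed. It therefore suffices to treat $x=x'\cup\{z\}$.

We use adaptive composition in the following form (Zhu et al., 2022, Theorem 10). Let $(Y_s)_{s\le S}$ and $(Y'_s)_{s\le S}$ be random sequences. If for every $s$ and every history $y$,
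$$\big(Y_s\mid Y_{<s}=y,\ \ Y_s'\mid Y'_{<s}=y\big)\preceq(P_s,Q_s),\tag{2}$$
then $(Y,Y')\preceq(\bigotimes_sP_s,\bigotimes_sQ_s)$.

We also need a Chernoff bound. A sum $X$ of independent Bernoulli variables with $\mathbb EX\le\mu$ has $\mathbb Ee^X\le e^{(e-1)\mu}$, and hence
$$\mathbb P\big(X>(e-1)\mu+y\big)\le e^{-y}.\tag{3}$$
The standard normal distribution function is denoted by $\Phi$.

### 3.2 Problem with Hidden Local Models

Heikkilä (2025, Lemma 4.4) applies composition to the per-step sums over clients. Condition (2) conditions on earlier sums. These do not determine a client's local model, whose conditional law can still depend on the protected sample. The following example shows that this matters. As in Annamalai (2024) and Steinke et al. (2025), other samples amplify the protected one.

**Example 3.2.** Take $d=C=1$, $S=2$, $\theta=0$ and full batches. Client $i$ adds $\xi_{i,s}\sim\mathcal N(0,\sigma^2)$ to its gradient sum at step $s$. Client 1 has $n$ samples with gradient $-\tanh(\theta/\gamma)$, and $I\in\{0,1\}$ samples with gradient $-1$. All other gradients are zero. The sum of the model updates is
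$$\gamma\Big(n\tanh(I-\xi_{1,1})+2I-\sum_{i,s}\xi_{i,s}\Big).$$
As $n\to\infty$, it is positive with probability tending to $\Phi(I/\sigma)$. The total variation distance between $I=0$ and $I=1$ is thus at least $\Phi(1/\sigma)-\frac12-o(1)$, for every $N$. The stated accounting would bound it by $2\Phi(1/(\sigma\sqrt{2N}))-1$. For $\sigma=1$ and $N=10$, these two values are about $0.34$ and $0.18$.

The example works at every learning rate. A theorem for all losses therefore requires a change to the algorithm.

### 3.3 Trust Model

We keep the trust model of Heikkilä (2025). The clients are honest and keep their minibatches and noise secret. An honest-but-curious server sees one sum per round, computed by an ideal trusted aggregator. Reducing that sum modulo an integer, as SecAgg protocols do, is post-processing.

## 4 Privacy Accounting for Multiple Local Steps Using Multilevel Clipping

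We first consider one round, starting from a public model $\theta$. The privacy results use only the following assumption.

**Assumption 4.1.** The local data sets are disjoint, and samples have distinct identifiers. Each sample enters each minibatch of its client independently with probability $q$. The maps $g(z,\cdot)$ are measurable and bounded in norm by $C$. The noise vectors $\xi_{i,s}$ are mutually independent and independent of everything else, and their laws do not depend on the data. They take values in $V$, which is $\mathbb R^d$ or a lattice $\eta\mathbb Z^d$. All hyperparameters are public.

We write $[u]$ for a nearest point to $u$ in $V$, and set $\eta=0$ when $V=\mathbb R^d$. The lattice case includes Skellam noise (Agarwal et al., 2021).

Our update starts from all gradients evaluated at the global model. It then adds the effect of local training as a sum of corrections, few of which depend on any one visit.

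**Definition 4.2 (Multilevel clipping).** Fix a depth $L\ge0$ and a threshold $\tau\ge0$. Give each visit in $A$ an independent uniform label in $\{0,1\}^L$. For each binary string $v$ of length $|v|\le L$, called a node, let $A_v$ be the visits whose labels start with $v$. Put
$$U_v=U_{2^{|v|}\gamma}(A_v),\qquad 
D_v=\begin{cases}U_v-U_{v0}-U_{v1},&|v|<L,\\[2pt] U_v-\sum_{a\in A_v}g_a(\theta),&|v|=L,\end{cases}$$
and
$$G(A)=\sum_{a\in A}g_a(\theta)+\sum_{|v|\le L}\mathrm{clip}_\tau(D_v).\tag{4}$$
Client $i$ sends $[G(A_i)]+\sum_s\xi_{i,s}$ to the aggregator. The server receives
$$\mathcal M(x)=\sum_{i=1}^N[G(A_i)]+\sum_{s=1}^SZ_s,\qquad Z_s=\sum_{i=1}^N\xi_{i,s},$$
and moves the global model to $\theta-\frac\gamma N\mathcal M(x)$.

Each level halves the minibatches at random and doubles the learning rate. The sets $A_v$ on one level partition $A$, so the cost is $L+2$ gradient evaluations per visit. With $\tau=0$ we get one large-batch step.

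**Lemma 4.3.** Fix the labels of all possible visits.

1. Adding one visit to $A$ changes $[G(A)]$ by a vector in $V$ of norm at most
$$K:=C+2(L+1)\tau+\eta\sqrt d.$$
2. If $\|D_v\|\le\tau$ for all $v$, then $G(A)=U_\gamma(A)$.

*Proof.* The first sum in (4) changes by at most $C$. The correction $D_v$ depends only on the labelled set $A_v$, and this set changes only for the $L+1$ prefixes of the new label. Each of those clipped corrections changes by at most $2\tau$. Rounding moves each of the two outputs by at most $\eta\sqrt d/2$. This proves the first claim. For the second, the corrections telescope to $\sum_vD_v=U_\gamma(A)-\sum_{a\in A}g_a(\theta)$. ∎

We next show that a small $\tau$ suffices on smooth losses. The following assumption is used for accuracy only.

**Assumption 4.4.** Each $g(z,\cdot)$ is differentiable and $\beta$-Lipschitz, and its Jacobian is $\rho$-Lipschitz in operator norm. Each minibatch has at most $b$ samples, where $b\ge1$.

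Put $M=bS$ and $t=\gamma M$. Let $\Gamma=1$ if every $g(z,\cdot)$ is the gradient of a convex function and $\gamma\beta b\le\frac12$; we call this the convex case. Otherwise let $\Gamma=e^{2\beta t}$. Define
$$\kappa=\Gamma^3(\beta t+\rho Ct^2).$$

For example, logistic regression with feature norms at most $C$ satisfies the smoothness conditions. For a client with at most $n$ samples, (3) shows that $b=\lceil2qn+\log(S/p)\rceil$ bounds all its minibatches with probability at least $1-p$.

We need a standard moment inequality. For a random vector $X$, write $\|X\|_{L^r}=(\mathbb E\|X\|^r)^{1/r}$.

**Lemma 4.5.** Let $r\ge2$, and let $\omega$ be a uniform sign independent of the pair of random vectors $(X,Y)$. Then
$$\|X+\omega Y\|_{L^r}^2\le\|X\|_{L^r}^2+(r-1)\|Y\|_{L^r}^2.$$

*Proof.* Fix $X,Y$. The average of $(\|X\|^2+\|Y\|^2\pm2\langle X,Y\rangle)^{r/2}$ over the two signs is even and convex in $\langle X,Y\rangle$. For given norms it is therefore largest when $X$ and $Y$ are parallel. The two-point inequality of Bonami (1970) states that $\frac12(|u+v|^r+|u-v|^r)\le(u^2+(r-1)v^2)^{r/2}$ for real $u,v$. Hence
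$$\mathbb E_\omega\|X+\omega Y\|^r\le\big(\|X\|^2+(r-1)\|Y\|^2\big)^{r/2}.$$
Take expectations and apply the triangle inequality in $L^{r/2}$. ∎

The two half runs deviate from their parent in opposite directions to first order. As a result, the size of a correction does not grow with the number of visits in its node.

**Lemma 4.6.** Suppose Assumption 4.4 holds. Let $|v|<L$ and $h=2^{|v|}\gamma$, and condition on $A_v$. Suppose that $h|A_v|\le2t$ and that the maps
$$\Psi_s(y)=y-h\sum_{a\in A_v(s)}g_a(y)$$
are $\lambda_s$-Lipschitz, with $\lambda_s\ge1$ and $\prod_s\lambda_s\le\Gamma$. Then $\|D_v\|_{L^r}\le4rC\kappa$ for all $r\ge2$.

*Proof.* Write $n_s=|A_v(s)|$ and $n=|A_v|$. The next bits of the labels give independent uniform signs $\omega_a$, $a\in A_v$. The parent run $\theta_s=\Psi_s(\theta_{s-1})$ is deterministic under the conditioning. The two child runs give visit $a$ the weights $h(1\pm\omega_a)$, so
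$$\theta_s^\pm=\Psi_s(\theta^\pm_{s-1})\mp h\sum_{a\in A_v(s)}\omega_a\,g_a(\theta^\pm_{s-1}).\tag{5}$$

*First order.* Let $w_s^\pm=\theta_s^\pm-\theta_s$. The signs at step $s$ are independent of $(\theta_{s-1}^+,\theta_{s-1}^-)$. Applying Lemma 4.5 to one sign at a time gives
$$\|w_s^\pm\|_{L^r}^2\le\lambda_s^2\|w_{s-1}^\pm\|_{L^r}^2+rn_sh^2C^2.$$
Since $w_0^\pm=0$, for all $s$ and all $r\ge2$ we have
$$\|w_s^\pm\|_{L^r}\le\Gamma hC\sqrt{rn}.\tag{6}$$

*Second order.* Let $y_s=w_s^++w_s^-$. By (1), $D_v=y_S/(2h)$. Let $J_s$ be the Jacobian of $\Psi_s$ at $\theta_{s-1}$. Adding the two equations (5) and expanding $\Psi_s$ around $\theta_{s-1}$ gives
$$y_s=J_sy_{s-1}+E_s-h\sum_{a\in A_v(s)}\omega_a\big(g_a(\theta^+_{s-1})-g_a(\theta^-_{s-1})\big),$$
where $\|E_s\|\le\frac12h\rho n_s(\|w_{s-1}^+\|^2+\|w_{s-1}^-\|^2)$. The matrices $\Pi_s=J_S\cdots J_{s+1}$, with $\Pi_S$ the identity, are deterministic and have norm at most $\Gamma$. Unrolling the recursion,
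$$y_S=\sum_s\Pi_sE_s-\sum_s\sum_{a\in A_v(s)}\omega_a\,h\,\Pi_s\big(g_a(\theta^+_{s-1})-g_a(\theta^-_{s-1})\big).$$

By (6) with exponent $2r$, the first sum has $L^r$ norm at most $2r\Gamma^3\rho n^2h^3C^2$. In the second sum, each coefficient of a sign depends only on signs from earlier steps, and has $L^r$ norm at most $2\Gamma^2\beta h^2C\sqrt{rn}$. Applying Lemma 4.5 in the order of the steps bounds this sum by $2r\Gamma^2\beta nh^2C$. Therefore
$$\|D_v\|_{L^r}\le rC\big(\Gamma^3\rho C(hn)^2+\Gamma^2\beta hn\big)\le4rC\kappa.\qquad∎$$

It remains to choose a depth at which the leaves are small while all other nodes still satisfy the hypotheses of Lemma 4.6.

**Lemma 4.7.** Let $0<p\le\frac13$, $\Lambda=\log(3MS/p)$ and $m_*=\Lambda\max(8,\beta t)$. Choose
$$L=\min\{\ell\ge0:M2^{-\ell}\le m_*\},\qquad\tau=32\Lambda C\kappa.\tag{7}$$
Then $L+1\le\frac32\Lambda$. Under Assumption 4.4, $G(A)=U_\gamma(A)$ with probability at least $1-p$ over the labels.

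*Proof.* Put $m_\ell=M2^{-\ell}$, so the learning rate on level $\ell$ is $h=t/m_\ell$. Note that $\Lambda>2$. If $L\ge1$, every level has $m_\ell>m_*/2\ge4\Lambda$. In all cases the tree has at most $M$ nodes, and $L+1\le\log_2(2M)\le\frac32\Lambda$.

Call a node $v$ on level $\ell$ *balanced* if
$$|A_v|\le2m_\ell\qquad\text{and}\qquad|A_v(s)|\le2b2^{-\ell}+\Lambda\quad\text{for all }s.$$
The root is always balanced. For any other node, $(e-1)m_\ell+\Lambda\le2m_\ell$, so by (3) it is unbalanced with probability at most $(S+1)e^{-\Lambda}$. Balance depends only on $A_v$ and implies $h|A_v|\le2t$.

The run at a balanced leaf stays within distance $2tC$ of $\theta$. Hence
$$\|D_v\|\le2m_*\min(2C,2\beta tC)\le32\Lambda C\beta t\le\tau.$$

Now let $v$ be balanced with $\ell<L$, so that $m_\ell>m_*$. In general we may take $\lambda_s=1+h\beta|A_v(s)|$, and these have product at most $e^{2\beta t}$. In the convex case,
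$$h\beta|A_v(s)|\le2\gamma\beta b+\beta t\Lambda/m_\ell\le2.$$
A gradient step of size at most $2/\beta'$ on a convex $\beta'$-smooth function is 1-Lipschitz (see, e.g., Hardt et al., 2016), so we may then take $\lambda_s=1$. In both cases Lemma 4.6 applies. Markov's inequality with $r=\Lambda$ gives
$$\mathbb P\big(\|D_v\|>4e\Lambda C\kappa\mid A_v\big)\le e^{-\Lambda},$$
and $4e\Lambda C\kappa\le\tau$.

Thus some correction is clipped with probability at most $M(S+2)e^{-\Lambda}\le p$. The claim follows from Lemma 4.3. ∎

We can now state the main result. Parts (a) and (b) hold for every loss, every data set and every choice of $L$ and $\tau$.

**Theorem 4.8.** Suppose Assumption 4.1 holds. Let $K$ be as in Lemma 4.3, and let $x=x'\cup\{z\}$.

**(a) Any additive noise.** Let $I\sim\mathrm{Bernoulli}(q)$ be independent of the noise. Suppose $(Iu+Z_s,Z_s)\preceq(P_s,Q_s)$ for all $s$ and all $u\in V$ with $\|u\|\le K$. Then
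$$(\mathcal M(x),\mathcal M(x'))\preceq\Big(\bigotimes_{s=1}^SP_s,\ \bigotimes_{s=1}^SQ_s\Big).$$

**(b) Gaussian noise.** Let $\xi_{i,s}\sim\mathcal N(0,\sigma^2C^2I_d)$ and $\bar\sigma=\sigma C\sqrt{NS}$. Then $(\mathcal M(x),\mathcal M(x'))\preceq(\bar P,\bar Q)$, where
$$\bar P=\sum_{k=0}^S\binom Skq^k(1-q)^{S-k}\,\mathcal N(kK,\bar\sigma^2),\qquad\bar Q=\mathcal N(0,\bar\sigma^2).$$

**(c) Agreement with FedAvg.** With the choice (7),
$$K\le C(1+96\kappa\Lambda^2)+\eta\sqrt d.$$
If Assumption 4.4 holds at every client, then $\mathcal M(x)=\sum_i[U_\gamma(A_i)]+\sum_sZ_s$ with probability at least $1-Np$ over the labels.

*Proof.* Condition on the labels of all possible visits and on the minibatch memberships of all samples other than $z$. These have the same law under $x$ and $x'$. By joint convexity, it suffices to prove (a) and (b) under this conditioning.

Let $I_s$ indicate that $z$ is in minibatch $s$. There is a deterministic function $F:\{0,1\}^S\to V$ such that
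$$\mathcal M(x)=F(I_1,\dots,I_S)+\sum_sZ_s,\qquad\mathcal M(x')=F(0)+\sum_sZ_s.$$
By Lemma 4.3, changing one argument changes $F$ by at most $K$ in norm.

(a) Define
$$u_s(I_{<s})=F(I_{<s},1,0,\dots,0)-F(I_{<s},0,0,\dots,0).$$
Then $u_s\in V$, $\|u_s\|\le K$, and $F(I_1,\dots,I_S)=F(0)+\sum_sI_su_s(I_{<s})$. Put
$$Y_s=I_su_s(I_{<s})+Z_s,\qquad Y'_s=Z_s.$$
The two outputs are the images of $Y$ and $Y'$ under the same map $y\mapsto F(0)+\sum_sy_s$.

The pair $(I_s,Z_s)$ is independent of $(I_{<s},Y_{<s})$. Given $Y_{<s}=y$, the law of $Y_s$ is therefore a mixture of the laws of $Iu+Z_s$ over vectors $u\in V$ with $\|u\|\le K$. Given $Y'_{<s}=y$, the law of $Y'_s$ is that of $Z_s$. Convexity gives (2), and composition followed by post-processing proves (a).

(b) Fix an event $E$ and write $\mathbb P(\mathcal M(x')\in E)=\Phi(y)$ with $y\in[-\infty,\infty]$. Given indicators with $\sum_sI_s=k$, the output $\mathcal M(x)$ is Gaussian with covariance $\bar\sigma^2I_d$ and mean within $kK$ of $F(0)$. By the Neyman–Pearson lemma, it lies in $E$ with probability at most $\Phi(y+kK/\bar\sigma)$. Averaging over the indicators, the half-line $E'=[-\bar\sigma y,\infty)$ satisfies
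$$\mathbb P(\mathcal M(x)\in E)\le\bar P(E'),\qquad\mathbb P(\mathcal M(x')\in E)=\bar Q(E').$$
This proves (b).

(c) Apply Lemma 4.7 and a union bound over the clients. ∎

The pair $(P_s,Q_s)$ in (a) describes one subsampled step with clipping constant $K$ and the noise of all clients. Part (a) is thus the accounting stated by Heikkilä (2025), with $K$ in place of $C$.

For Gaussian noise, (b) is never worse than (a), because $(\bar P,\bar Q)$ is obtained from the tight product pair in (a) by summing its coordinates. It is also exact apart from the ratio $K/C$. For linear losses all corrections vanish, and a sample with gradient norm $C$ gives the pair in (b) with $C$ in place of $K$.

We next turn to the noise required over many rounds.

**Theorem 4.9.** Let $\varepsilon,\delta\in(0,1)$. Run $T$ rounds with fresh randomness and the Gaussian noise of Theorem 4.8b. For every loss, the sequence of all aggregates is $(\varepsilon,\delta)$-DP if
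$$\sigma\ge\frac KC\cdot\frac{\big(2qS+\log(2T/\delta)\big)\sqrt{2T\log(3/\delta)}}{\varepsilon\sqrt{NS}}.\tag{8}$$
In contrast, if $q=1/S$ and $\delta\le0.1$, per-step composition with clipping constant $C$ certifies $(\varepsilon,\delta)$-DP for even one round only if
$$\sigma\ge\big(8N\log(14S)\big)^{-1/2}.\tag{9}$$

*Proof.* Earlier aggregates determine the global model, and the clients keep no other state between rounds. Composition therefore gives the pair $(\bar P^{\otimes T},\bar Q^{\otimes T})$. By (3), except with probability $\delta/2$, all $T$ binomial counts are at most $k_*=2qS+\log(2T/\delta)$. The corresponding components of $\bar P^{\otimes T}$ are shifts of $\bar Q^{\otimes T}$ of norm at most $\Delta=Kk_*\sqrt T$.

For $\varepsilon<1$, the Gaussian mechanism with sensitivity $\Delta$ is $(\varepsilon,\delta/2)$-DP when $\bar\sigma>\Delta\sqrt{2\log(2.5/\delta)}/\varepsilon$ (Dwork & Roth, 2014, Theorem A.1). This condition follows from (8). Convexity and $H_\alpha\le1$ now bound the divergence by $\delta$ in both directions.

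For (9), per-step composition uses $S$ copies of the pair
$$\big((1-q)\mathcal N(0,N\sigma^2)+q\,\mathcal N(1,N\sigma^2),\ \ \mathcal N(0,N\sigma^2)\big).$$
Consider the event that some coordinate exceeds $\frac12$. It has probability at least $(1-1/e)/2>0.3$ under the first product, and at most $Se^{-1/(8N\sigma^2)}$ under the second. Certification thus requires $0.3\le eSe^{-1/(8N\sigma^2)}+0.1$, which implies (9). ∎

Noise floors like (9) are known for DP-SGD (Ertan & van Dijk, 2026). To compare the two bounds, take one local epoch per round, so $q=1/S$, and at most $n$ samples per client. If $S(1+\log(S/p))\le n$, the choice of $b$ given after Assumption 4.4 has $t\le3\gamma n$. Fix $\gamma n$, the smoothness constants, $C$, $p$, $T$, $\varepsilon$ and $\delta$. Then $\kappa$ is bounded, and (8) is satisfied by
$$\sigma=O\!\left(\frac{\log^2n}{\sqrt{NS}}\right).$$
This includes the cost of replacing $C$ by $K$. It improves on (9) by a factor $\sqrt S$ up to logarithms in $n$, and $S$ may be of order $n/\log n$.

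## 5 Optimality of the Clipping Constant

In the convex case, $\kappa$ is controlled by $\rho$ alone. Let $J$ be the Jacobian of $g(z,\cdot)$ at $\theta$ and let $u$ be a unit vector. Taylor expansion at $\theta\pm su$ gives $2s\|Ju\|\le2C+\rho s^2$ for all $s>0$. We may therefore take $\beta\le\sqrt{2\rho C}$, so that $\kappa\le\frac12+2\rho Ct^2$. Without rounding, Theorem 4.8c then gives
$$K=O\big(C(1+\rho Ct^2)\Lambda^2\big).\tag{10}$$

We show that (10) is nearly optimal. A *$Q$-query rule* is a randomised algorithm that receives a set $A$ of visits and returns a vector $\mathcal G(A)$. It accesses the loss through at most $Q$ adaptive evaluations of $g(z,\theta')$, where $z$ occurs in $A$ and $\theta'\in\mathbb R^d$ is arbitrary.

Call a loss *regular* if, for every sample, it is convex, has gradient norm at most $C$, and has a $\rho$-Lipschitz Hessian of norm at most $1/(2t)$. Regular losses belong to the convex case of Section 4. We take $\theta=0$ and use a subscript $d$ for the last coordinate.

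**Theorem 5.1.** There is an absolute constant $c>0$ with the following property. Let $S$ be even, $M=bS$, $\rho>0$, $Q\ge1$ and $d\ge26M\log(5MQ)$. Put
$$W=cC\min\big(\rho Ct^2,\sqrt M\big),\qquad k_0=\lceil\log_4(10Q)\rceil.$$
Suppose a $Q$-query rule satisfies $|\mathcal G(A)_d-U_\gamma(A)_d|\le W$ with probability at least $0.9$, for every regular loss and every $A$ with at most $b$ visits per step.

1. If adding one visit changes $\mathcal G$ by at most $K$, for every smooth loss and every value of the rule's random seed, then $K\ge W/k_0$.
2. If $\mathcal G$ is $(\varepsilon,\delta)$-DP with respect to one visit, for every smooth loss, then $\varepsilon+\delta\ge0.6/k_0$.

*Proof.* We construct one smooth loss that looks like two different regular losses on two nearby inputs.

*The losses.* Let $n=M/2$, and let $u_1,\dots,u_n$ be a uniformly random orthonormal system in the first $d-1$ coordinates. The set $A$ has $b$ visits per step, all from different samples. The first $S/2$ steps use samples $j=1,\dots,n$, with losses $-C\langle u_j,\theta\rangle$. After these steps, local SGD is at
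$$\theta^*=\gamma C\sum_ju_j,\qquad R:=\|\theta^*\|=\gamma C\sqrt n.$$
The remaining $n$ samples share one loss, which will be $f^0$, $f^1$ or $f^*$ below.

Fix a smooth function $\zeta$ equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/16,\infty)$. Put
$$\varphi(y)=y_d\,\zeta(\|y\|^2),\qquad\psi(y)=\sqrt{1+\|y\|^2}.$$
By the chain rule, the first three derivatives of both functions are bounded in operator norm by a constant $c_0\ge1$ independent of $d$. The eigenvalues of $\nabla^2\psi(y)$ are at least $(1+\|y\|^2)^{-3/2}$, which exceeds $1/5$ for $\|y\|\le5/4$. Set
$$c_1=6c_0^2,\qquad c=\frac1{240c_0c_1},\qquad\lambda=\frac{\min(\rho R,\,1/(\gamma n))}{10c_0c_1},$$
and define
$$f^0(\theta)=5c_0\lambda R^2\psi(\theta/R),\qquad f^1(\theta)=f^0(\theta)+\lambda R^2\varphi\big((\theta-\theta^*)/R\big).$$

These losses agree outside the closed ball $\mathcal B$ of radius $R/4$ around $\theta^*$. On $\mathcal B$, the eigenvalues of $\nabla^2f^0$ are at least $c_0\lambda$, so both losses are convex. Their first three derivatives are bounded by $c_1\lambda R\le C$, $c_1\lambda\le1/(2t)$ and $c_1\lambda/R\le\rho$, respectively. Both are therefore regular.

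Let $H$ be an independent uniform subset of $\{1,\dots,n\}$ of size $k=\min(n,k_0)$. Obtain $A'$ from $A$ by removing the visits of the samples in $H$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ with
$$\chi(\theta)=1\ \text{ if }\max_{j\in H}\langle u_j,\theta\rangle\ge\frac{\gamma C}2,\qquad\chi(\theta)=0\ \text{ if }\max_{j\in H}\langle u_j,\theta\rangle\le\frac{\gamma C}4.$$
Its gradient vanishes on both sets, since it is extremal there. Put $f^*=f^0+\chi\cdot(f^1-f^0)$.

*The two regular runs are far apart.* Under $f^0$, the last coordinate of the model stays zero, so $U_\gamma(A')_d=0$. Under $f^1$, the second half of the run on $A$ stays within distance $\gamma nc_1\lambda R\le R/(10c_0)$ of $\theta^*$. There the function $\varphi$ is the last coordinate of its argument, and
$$\nabla f^1(\theta)_d\ge\lambda R-5c_0\lambda|\theta_d|\ge\lambda R/2.$$
Consequently,
$$U_\gamma(A)_d\ge\frac{n\lambda R}2=\frac{C\min(\rho Ct^2/4,\sqrt{M/2})}{20c_0c_1}\ge3W.$$

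*On $A$, the rule cannot tell $f^*$ from $f^1$.* Run the rule on $A$ with loss $f^1$. Its queries are independent of $H$. A point $\theta\in\mathcal B$ has $\langle u_j,\theta\rangle<\gamma C/2$ for at most $n/4$ indices $j$. Indeed, each such index contributes more than $(\gamma C)^2/4$ to $\|\theta-\theta^*\|^2\le n(\gamma C)^2/16$.

The answers for $f^1$ and $f^*$ can differ only if $\theta\in\mathcal B$ and $H$ is contained in these indices. This has probability at most $4^{-k}$, and probability zero if $k=n$. By a union bound over the queries, the two executions coincide with probability at least $0.9$.

*On $A'$, the rule cannot tell $f^*$ from $f^0$.* Run the rule on $A'$ with loss $f^0$. Its queries are determined by its seed, $H$ and $(u_j)_{j\notin H}$. Given these, each $u_j$ with $j\in H$ is uniform on the unit sphere of a subspace of dimension at least $d-n$.

For $u$ uniform on the unit sphere in $\mathbb R^D$, $\|y\|\le1$ and $s\ge0$, we have $\mathbb P(\langle u,y\rangle>s)\le e^{-Ds^2/2}$ (Ball, 1997, Lemma 2.2). A query in $\mathcal B$ has norm at most $5R/4$. Hence, for $j\in H$,
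$$\mathbb P\big(\langle u_j,\theta\rangle>\gamma C/4\big)\le e^{-(d-n)/(50n)}\le\frac1{10nQ}.$$
By a union bound over $j\in H$ and the queries, the executions with $f^0$ and $f^*$ coincide with probability at least $0.9$.

*Conclusion.* Combine these two facts with the accuracy assumption, and average over $(u_j)$ and $H$. For some fixed choice of them, the loss $f^*$ satisfies
$$\mathbb P\big(\mathcal G(A)_d\ge2W\big)+\mathbb P\big(\mathcal G(A')_d\le W\big)\ge1.6.$$
Both events therefore occur for some common seed. Since $A$ and $A'$ differ in at most $k_0$ visits, the first claim follows. The two outputs also have total variation distance at least $0.6$. An $(\varepsilon,\delta)$-DP rule has total variation distance at most $\varepsilon+\delta$ per added visit, which proves the second claim. ∎

A rule that reproduces $U_\gamma$ exactly with probability $0.9$ also needs $K\ge C$, as one visit with a linear loss shows. So for $\rho Ct^2\le\sqrt M$ and large dimension, the upper bound (10) is optimal up to factors polylogarithmic in $M$ and $Q$.

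Letting $\rho\to\infty$ in Theorem 5.1 gives $K=\Omega(C\sqrt M/k_0)$. Lipschitz gradients alone therefore cannot replace Assumption 4.4.

## 6 Discussion

Multilevel clipping gives DDP guarantees for multiple local steps with one secure sum per round and no assumption on the loss. The threshold $\tau$ plays the same role as $C$ in DP-SGD: a poor choice can bias the update but cannot invalidate the privacy guarantee. Since the privacy proof uses only that $U_v$ depends on $A_v$, it also applies to other local optimizers that are restarted in each round.

The results have several limits. They concern a modified client computation, which Example 3.2 shows to be unavoidable. They cover additive noise, and so do not include the Poisson-binomial mechanism. Exact agreement with FedAvg needs Assumption 4.4, which can fail with ReLU activations or when per-sample clipping is active, and our non-convex bound grows exponentially in $\beta t$. The constants in (7) are not optimised, and for a small number of clients they may outweigh the gain over LDP. We have not run experiments, so it remains to be measured how small $\tau$ can be on practical models.

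## References

- M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
- N. Agarwal, P. Kairouz, Z. Liu. The Skellam mechanism for differentially private federated learning. NeurIPS, 2021.
- M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
- K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Ann. Inst. Fourier*, 1970.
- G. Brown, E. Linder, M. Majid, V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
- C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
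- C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
- M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.
- B. Ghazi, C. Guzmán, P. Kamath, R. Kumar, P. Manurangsi. Differentially private optimization with sparse gradients. NeurIPS, 2024.
- M. Giles, Ł. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Ann. Appl. Probab.*, 2014.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. ICML, 2016.
- M. A. Heikkilä. On using secure aggregation in differentially private federated learning with multiple local steps. TMLR, 2025. arXiv:2407.19286.
- B. Jayaraman, L. Wang, D. Evans, Q. Gu. Distributed learning without distress: Privacy-preserving empirical risk minimization. NeurIPS, 2018.
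- M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM J. Comput.*, 2013.
- M. Kirschte, S. Meiser, S. Ardalan, E. Mohammadi. Private blind model averaging: Distributed, non-interactive, and convergent. arXiv:2211.02003, 2022.
- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.
- M. B. Majka, M. Sabate-Vidales, Ł. Szpruch. Multi-index antithetic stochastic gradient algorithm. arXiv:2006.06102, 2020.
- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
- K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
- M. Noble, A. Bellet, A. Dieuleveut. Differentially private federated learning on heterogeneous data. AISTATS, 2022.
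- G. F. Steinke, T. Steinke. Privately estimating black-box statistics. COLT, 2026. arXiv:2510.00322.
- T. Steinke, M. Nasr, A. Ganesh, et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR, 2025. arXiv:2410.06186.
- S. Truex, N. Baracaldo, A. Anwar, et al. A hybrid approach to privacy-preserving federated learning. AISec, 2019.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- X. Wu, F. Li, A. Kumar, K. Chaudhuri, S. Jha, J. Naughton. Bolt-on differential privacy for scalable stochastic gradient descent-based analytics. SIGMOD, 2017.
- Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.
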